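\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Carrying Reference Bands Past the Treatment Date: A Prediction Theory Approach to Honest Event Study Plots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An honest event study plot compares post-treatment estimates with a reference band for the bias. The band is fitted before treatment but is needed after it. We give finite-sample guarantees for this transfer when the violation of parallel trends is a centered Gaussian process with stationary increments and unknown spectrum. No mixing condition or sensitivity parameter enters. Suppose the pre-treatment period contains $m$ windows as long as the post-treatment period. In every norm, the post-treatment bias divided by its root mean square over these windows has Student-type tails with $m$ degrees of freedom. The resulting simultaneous band is minimax up to a universal constant. Of the order of $\log(1/\alpha)$ windows are necessary and sufficient for one band to be, for every spectrum, within a universal constant of the width available when the spectrum is known. For a single horizon, any level $\alpha<0.083$ and $m$ large enough, geometric weights make white noise exactly least favorable.
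\end{abstract}

\section{Introduction}

Difference-in-Differences (DiD) identifies a causal effect when treated and control groups would have followed parallel trends. Researchers who doubt this assumption use the pre-treatment part of an event study plot to judge how large the bias might be. \citet{FL} build this judgment into the plot. They treat the event-study coefficients as a curve, draw a reference band for the bias, and check the band against the pre-treatment estimates. An effect is reported where a simultaneous confidence band separates from the reference band.

This leaves two questions open. First, as they remark at the end of their Section 3.3, a band validated before treatment need not hold after it. Second, its width is set by control parameters, with no rule linking them to the significance level. The relative magnitudes restriction of \citet{RR} raises the same questions. It bounds post-treatment violations by $\bar M$ times the largest pre-treatment violation, and the researcher must supply $\bar M$.

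Any answer needs an assumption connecting the two periods. Ours is that the differential trend is Gaussian and that the law of its increments does not change at the treatment date. The serial dependence is unrestricted. This matters for the smooth curves of a functional data model, since the pre-treatment period may then contain nothing like independent replications. The most obvious procedure fails in this setting: $\bar M=1$ can be wrong with probability close to one half, however long the pre-treatment period is (Theorem \ref{thm:rm}).

We make three main contributions. Let $m$ be the number of pre-treatment windows that are as long as the post-treatment period. First, we show that these windows are worth $m$ degrees of freedom, up to a universal constant in the critical value, under every dependence structure and in every norm (Theorem \ref{thm:student}). This gives a simultaneous reference band of minimax order for each $m\ge1$. Second, we construct a single band whose width is, for every process, of the order available to someone who knows its law (Theorem \ref{thm:adapt}). It uses $\lceil\log(3/\alpha)\rceil$ windows, and this order cannot be reduced (Corollary \ref{cor:opt}). Third, for a single horizon or an average effect, we find a statistic for which white noise is exactly the worst case (Theorem \ref{thm:exact}). Protection against all stationary Gaussian dependence then costs a factor $1+O(1/m)$ in length.

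The literature on honest DiD takes the link between the periods as an input \citep{MP,RR,MH}. Equivalence tests \citep{DS,HS} bound the pre-treatment violation only. \citet{KR} treat the violation as random, as we do, but work with a specified or estimated prior. For fixed violations in a centrosymmetric convex class, honest intervals have little room to adapt \citep{AK}. Adaptation is possible here because coverage is averaged over the violation.

The literature on in-time placebos is closest to our problem. The tests of \citet{Andrews}, \citet{CWZ} and \citet{dC} do not need Gaussianity. Under serial dependence, however, they are justified by long pre-treatment periods together with ergodicity or mixing. \citet{Spruk} obtains finite-sample coverage for synthetic controls under Gaussian dependence of bounded strength. Our bounds need no such restriction, and they cover a continuum of horizons.

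The literature on robust $t$-tests supplies two further antecedents. \citet{PP} give conditions under which a regression test has a finite critical value valid for all stationary Gaussian errors, and find it by numerical search over covariance matrices. \citet{BS} prove that Student's test tolerates unequal variances of independent observations at levels up to $0.083$; see also \citet{IM}. Theorem \ref{thm:exact} is a counterpart for extrapolation under serial dependence, and it has the same threshold.

Section \ref{sec:theory} states the model and the probability bounds. Section \ref{sec:honest} turns them into causal inference and establishes optimality. Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Theory and Methods}\label{sec:theory}

\subsection{Identification}

In the notation of \citet{FL}, the DiD parameter satisfies
\[
\beta(t)=\theta_{ATT}(t)+\Delta(t),\qquad t\in[-T_{pre},T_{post}],
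\]
where the bias $\Delta(t)=\Delta_{DT}(t)-\Delta_{TA}$ consists of a differential trend and an anticipation constant. We have $\theta_{ATT}(t)=0$ up to a known date $t_A\le-1$. After that date the effect is unrestricted. We treat $\beta$ as observed until Section \ref{sec:testing}.

Put $H=T_{post}-t_A$ and $\tau_j=t_A-jH$. Window $j$ consists of the dates $\tau_j+h$, where $h$ runs over $[0,H]$ or over a finite grid containing $H$. An extrapolation rule $\mathcal E_j$ predicts a curve on window $j$ from its values up to $\tau_j$. Two examples are the level rule and the slope rule,
\[
\mathcal E_jf(h)=f(\tau_j)\qquad\text{and}\qquad
\mathcal E_jf(h)=f(\tau_j)+\frac h\ell\big(f(\tau_j)-f(\tau_j-\ell)\big),
\]
with $\ell>0$ fixed. The extrapolation errors of the bias are the curves
\[
X_j(h)=\Delta(\tau_j+h)-\mathcal E_j\Delta(h),\qquad j=0,\dots,m.
\]
Larger indices lie further in the past. Since $\beta=\Delta$ up to $t_A$, the placebo curves $X_1,\dots,X_m$ are identified. The curve $X_0$ is not, and
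\begin{equation}\label{eq:id}
\theta_{ATT}(t_A+h)=\beta(t_A+h)-\mathcal E_0\beta(h)-X_0(h).
\end{equation}
A reference band is therefore a prediction band for $X_0$ based on $X_1,\dots,X_m$, drawn around $\mathcal E_0\beta$.

\subsection{Models and Estimators}

We regard $\Delta$ as the outcome of group-level shocks, which do not average out over units. The $X_j$ take values in a separable Banach space, and $\|\cdot\|$ is a continuous seminorm on it. The main case is the supremum norm $\|\cdot\|_\infty$ on continuous curves.

\begin{description}
\item[Assumption S (Stable Violations):] $(X_0,\dots,X_m)$ is jointly Gaussian with mean zero, and $(X_0,\dots,X_{m-1})$ has the same law as $(X_1,\dots,X_m)$.
\end{description}

Under either rule, Assumption S holds if $\Delta_{DT}$ is a continuous centered Gaussian process with stationary increments. Examples are stationary shocks, random walks, fractional Brownian motions, random cycles, and processes with analytic paths. Under the slope rule such a process may also be integrated once, and any linear trend may be added. All coverage bounds below extend to mixtures of such laws by conditioning. Assumption S excludes treatment dates chosen in response to the shocks.

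We call a reference band \emph{honest} if it contains $X_0(h)$ for all $h$ with probability at least $1-\alpha$, under every law satisfying Assumption S. Our bands use three estimators of scale. The first two are
\[
S_m^2=\frac1m\sum_{j=1}^m\|X_j\|^2,\qquad
S_{\lambda,m}^2=\sum_{j=1}^m(1-\lambda)\lambda^{j-1}\|X_j\|^2,\quad 0<\lambda<1 .
\]
The third is the largest output of a filter that amplifies no frequency:
\[
R_m=\sup_{a\in\mathcal A_m}\Big\|\sum_{j=1}^ma_jX_j\Big\|,\qquad
\mathcal A_m=\Big\{a\in\R^m:\ \max_{|z|=1}\Big|\sum_{j=1}^m a_jz^j\Big|\le1\Big\}.
\]
For real data this is the atomic norm of line spectral estimation \citep{BTR}.

Throughout, $g,g_0,g_1,\dots$ are independent standard normal variables with distribution function $\Phi$, and $t_m$ is a Student variable. The $(1-\alpha)$-quantiles of $|g|$ and $|t_m|$ are $z_\alpha$ and $t_{m,\alpha}$.

\subsection{Finite-Sample Theory}

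\subsubsection{Pointwise Inference}

Here the $X_j$ are real. They may be the values of the curves at one horizon, or their averages over horizons. Let $c_{\lambda,m}$ be the $(1-\alpha)$-quantile of $|X_0|/S_{\lambda,m}$ when the $X_j$ are i.i.d.\ standard normal. Put $\alpha^*=2\Phi(-\sqrt3)\approx0.083$.

\begin{theorem}[White Noise Is Least Favorable]\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(a)] For each $\alpha\in(0,\alpha^*)$ there is $\delta\in(0,1)$ such that, whenever $1-\lambda\le\delta$ and $\lambda^m\le\delta$,
\[
\sup P\big(|X_0|>c_{\lambda,m}S_{\lambda,m}\big)=\alpha,
\]
where the supremum is over all laws satisfying Assumption S.
\item[(b)] Fix $K\ge\log(1/\delta)$ and take $\lambda=1-K/m$, so that (a) applies for all $m\ge K/\delta$. Then, uniformly over these laws,
\[
\E[c_{\lambda,m}S_{\lambda,m}]\le\big(1+O(1/m)\big)\,z_\alpha\sqrt{\Var X_0}.
\]
\item[(c)] Let $\alpha\in(\alpha^*,1)$. Take any sequence of nonnegative weight vectors with sum one and largest entry tending to zero. For large $m$, the white-noise critical value of $|X_0|/(\sum_jw_jX_j^2)^{1/2}$ over-rejects under some law satisfying Assumption S.
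\end{enumerate}
\end{theorem}

Part (a) is an exact statement at finite $m$, although the proof does not compute $\delta$. For arbitrary $\lambda$ and $m$, inequality \eqref{eq:Psi} in the Appendix bounds the size by maximizing an explicit integral over a single real parameter.

\subsubsection{Simultaneous Inference}

Let $p_m(c)$ be the supremum of $P(\|X_0\|>cS_m)$ over all spaces, all seminorms and all laws satisfying Assumption S.

\begin{theorem}[Student Tails in Every Norm]\label{thm:student}
For all $m\ge1$ and $c>0$,
\[
P(|t_m|>c)\ \le\ p_m(c)\ \le\ 2\Big(1+\frac{c^2}{36m}\Big)^{-m/2}.
\]
Moreover, $\log p_m(c)\big/\log P(|t_m|>c)\to1$ as $c\to\infty$, uniformly in $m$.
\end{theorem}

Thus $\mathcal E_0\beta\pm cS_m$, with $S_m$ computed in the supremum norm, is an honest reference band for
\begin{equation}\label{eq:cbar}
c=\bar c_{m,\alpha}:=6\sqrt{m\big((2/\alpha)^{2/m}-1\big)}.
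\end{equation}
The constant does not depend on the number of horizons or on the roughness of the curves.

The idea of the proof is as follows. If $X_0$ is hard to predict from its past, stationarity implies that every placebo curve was at least as hard to predict from its own past. The placebo curves are then unlikely all to be small.

This band can still be too wide for a particular process. Let $\sigma^2$ be the supremum of $\Var l(X_0)$ over linear functionals with $|l|\le\|\cdot\|$. For the supremum norm, $\sigma^2=\sup_h\Var X_0(h)$. The $(1-\alpha)$-quantile of $\|X_0\|$ has order $\E\|X_0\|+\sigma\sqrt{\log(1/\alpha)}$. In $\bar c_{m,\alpha}S_m$, the logarithm also multiplies the first term, which can be much larger than $\sigma$ for rough curves. The estimator $R_m$ separates the two terms.

\begin{theorem}[Adaptation to the Unknown Law]\label{thm:adapt}
There is a universal constant $C_0$ such that, under Assumption S and for every $m\ge1$,
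\[
P\big(\|X_0\|>C_0R_m\big)\le3e^{-m}
\qquad\text{and}\qquad
\E R_m\le2\,\E\|X_0\|+4\sigma\sqrt m .
\]
\end{theorem}

\subsection{Extension: Short Pre-Treatment Periods}

For quadratic seminorms the constants are much smaller, and the post-treatment period may be the longer of the two. For $r>0$ and $c>1$, put
\[
\psi_r(c)=c\,\Big(\frac{r+1}{r+c^2}\Big)^{(r+1)/2}.
\]

\begin{theorem}[Quadratic Seminorms]\label{thm:hilbert}
Let the sequence $X_{1-k},\dots,X_0,X_1,\dots,X_m$ satisfy Assumption S, and let $\|\cdot\|$ come from a semi-inner product. Then, for $c>1$,
\[
P\Big(\frac1k\sum_{j=1-k}^{0}\|X_j\|^2>c^2S_m^2\Big)\le\psi_{m/k}(c).
\]
If $k=1$ and the $X_j$ are real, the bound improves to $\pi^{-1}\arcsin\psi_m(c)$. White noise attains this bound when $m=1$.
\end{theorem}

For example, let $\Delta'$ be a continuous centered stationary Gaussian process. Let $r=(T_{pre}+t_A)/H$ be any positive rational number, and choose $c$ with $\psi_r(c)=\alpha$. Apply the theorem to consecutive pieces of $\Delta'$ in the $L^2$ norm. By the Cauchy--Schwarz inequality, with probability at least $1-\alpha$,
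\begin{equation}\label{eq:smoothband}
|\Delta(t_A+h)-\beta(t_A)|\le c\,\Big(\frac hr\int_{-T_{pre}}^{t_A}\beta'(t)^2\,dt\Big)^{1/2}\qquad\text{for all }h\in[0,H].
\end{equation}
In discrete time, first differences replace the derivative. This band is suited to the regime of \citet{FL}, in which the curves are smooth and $T_{pre}/T_{post}$ converges to a constant.

\subsection{Extension: Relative Magnitudes and Non-Gaussian Violations}

Use the level rule, and let $\|\cdot\|$ be the largest absolute one-period change within a window. Then $\|X_0\|\le\bar M\max_{1\le j\le m}\|X_j\|$ is the restriction of \citet{RR}. Since $S_m$ is at most this maximum, $\bar M=\bar c_{m,\alpha}$ is valid under Assumption S. With many windows a multiplier close to one suffices, even without Gaussianity.

\begin{theorem}[Relative Magnitudes]\label{thm:rm}
\leavevmode
\begin{enumerate}
\item[(a)] For every $m$, the supremum of $P(|X_0|>\max_{1\le j\le m}|X_j|)$ over real sequences satisfying Assumption S is at least $1/2$.
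\item[(b)] In Assumption S, replace the centered Gaussian law by any log-concave law. There is a universal constant $C$ such that, for all $\bar M>1$,
\[
P\Big(\|X_0\|>\bar M\max_{1\le j\le m}\|X_j\|\Big)\le\frac{C}{m\log\bar M}.
\]
\end{enumerate}
\end{theorem}

By (a), the placebo rank test of nominal level $1/(m+1)$ has worst-case size at least one half. By (b), $\bar M=\exp(C/(\alpha m))$ restores validity.

\begin{remark}
Stationarity alone supports no finite multiplier. Let $U$ be uniform on $\{0,\dots,N-1\}$ and $X_j=(\bar M+1)^{(U-j)\bmod N}$. This sequence is stationary, and the restriction fails with probability at least $1-m/N$.
\end{remark}

\section{Honest Causal Inference}\label{sec:honest}

\subsection{Testing Effects in the Post-Treatment Period}\label{sec:testing}

Let $\rho(\beta)$ be a half-width computed from the placebo curves of $\beta$ such that $P(\|X_0\|_\infty>\rho(\beta))\le\alpha$. Write
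\[
I_h(\beta)=\big[\beta(t_A+h)-\mathcal E_0\beta(h)\pm\rho(\beta)\big].
\]

\begin{corollary}[Simultaneous Coverage of the Effect]\label{cor:att}
With probability at least $1-\alpha$, $\theta_{ATT}(t_A+h)\in I_h(\beta)$ for all $h$. If $\mathcal C$ is a confidence set that contains $\beta$ with probability at least $1-\alpha'$, then with probability at least $1-\alpha-\alpha'$,
\[
\theta_{ATT}(t_A+h)\in\bigcup_{b\in\mathcal C}I_h(b)\qquad\text{for all }h .
\]
\end{corollary}

Sampling error can be handled in two ways. If the total error $\widehat\beta-\theta_{ATT}$ satisfies Assumption S in place of $\Delta$, the first statement applies to $\widehat\beta$ with no adjustment. Otherwise one takes for $\mathcal C$ a supremum-based simultaneous confidence band over both periods. The sampling error then need not be stationary. The infimum-based band of \citet{FL} cannot serve as $\mathcal C$, because it is calibrated to cover $\beta$ at some date rather than at all dates.

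\subsection{Choosing the Width of the Reference Band}

The next result applies to every honest band, of any shape and with any center. Let $P_\sigma$ be the law under which $X_j(h)=\sigma g_jh/H$.

\begin{theorem}[Lower Bound on the Width]\label{thm:lower}
Let $W$ be the half-width of an honest reference band at $h=H$. Then
\[
\sup_{\sigma>0}\frac{\E_\sigma W}{\sigma}\ \ge\ t_{m,\alpha}\,\E\sqrt{\chi_m^2/m}\ \ge\ \sqrt{2/\pi}\;t_{m,\alpha}.
\]
\end{theorem}

We measure a band by its expected maximal half-width $w(P)$. Its \emph{worst-case relative width} is $\sup_Pw(P)/(\E\|X_0\|_\infty^2)^{1/2}$. For a benchmark at a given law $P$, let $q_\alpha(P)$ be the $(1-\alpha)$-quantile of $\|X_0\|_\infty$. It is the smallest fixed half-width around the chosen extrapolation that a researcher who knew $P$ could use. Finally, let $c^*_{m,\alpha}$ be the smallest $c$ with $p_m(c)\le\alpha$.

\begin{corollary}[Optimality]\label{cor:opt}
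Let $\alpha\le1/8$.
\begin{enumerate}
\item[(a)] For every $m$, the worst-case relative width of the band $\pm\bar c_{m,\alpha}S_m$ is at most $44$ times the infimum over all honest bands. For the band $\pm c^*_{m,\alpha}S_m$, this ratio tends to one if $\alpha\to0$ and $\log(1/\alpha)=O(m)$.
\item[(b)] If $m\ge k:=\lceil\log(3/\alpha)\rceil$, the band $\pm C_0R_k$ is honest and has $w(P)\le C_1q_\alpha(P)$ for every $P$ satisfying Assumption S, with $C_1$ universal. Conversely, if some honest band has $w(P)\le Cq_\alpha(P)$ for every such $P$, then $m\ge\log(1/\alpha)/(8C^2)$.
\end{enumerate}
\end{corollary}

For applications, Theorem \ref{thm:hilbert} gives the most convenient constants. Table \ref{tab} evaluates its formulas. The first row is valid for independent real placebos, and no smaller multiplier can be valid under Assumption S.

\begin{table}[h]
\centering
\caption{Multipliers of $S_m$ at $\alpha=0.05$. The last two rows are rounded up.}\label{tab}
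\begin{tabular}{lrrrrrr}
\toprule
$m$ (or $r$) & 1 & 2 & 5 & 10 & 20 & $\infty$\\
\midrule
Student quantile & 12.71 & 4.30 & 2.57 & 2.23 & 2.09 & 1.96\\
One horizon, any dependence & 12.71 & 5.50 & 3.44 & 2.97 & 2.76 & 2.57\\
Quadratic seminorm, and band \eqref{eq:smoothband} & 39.98 & 10.05 & 4.73 & 3.76 & 3.38 & 3.04\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Under Assumption S, the width of a reference band need not be a matter of judgment. The significance level and the ratio of the two period lengths determine a valid multiplier, whatever the serial dependence.

The guarantee has limits. It averages over the group-level shocks and does not hold for each realized violation. Assumption S cannot be verified after treatment. The extrapolation rule, the seminorm and $t_A$ must be fixed before the plot is inspected.

Three quantitative questions remain. We have not computed $\delta$ in Theorem \ref{thm:exact}. The constant in Theorem \ref{thm:adapt} is far too large for use, since the proof gives only $C_0\le6000$. We also do not know whether the exact statement of Theorem \ref{thm:exact} extends to the supremum norm.

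\begin{thebibliography}{99}\small
\bibitem[Anderson(1955)]{Anderson} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\bibitem[Andrews(2003)]{Andrews} Andrews, D. W. K. (2003). End-of-sample instability tests. \emph{Econometrica} 71, 1661--1694.
\bibitem[Armstrong and Koles\'ar(2018)]{AK} Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\bibitem[Bakirov and Sz\'ekely(2006)]{BS} Bakirov, N. K. and G. J. Sz\'ekely (2006). Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.} 139, 6497--6505.
\bibitem[Bhaskar et~al.(2013)]{BTR} Bhaskar, B. N., G. Tang and B. Recht (2013). Atomic norm denoising with applications to line spectral estimation. \emph{IEEE Trans. Signal Process.} 61, 5987--5999.
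\bibitem[Carl and Pajor(1988)]{CP} Carl, B. and A. Pajor (1988). Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.} 94, 479--504.
\bibitem[Chernozhukov et~al.(2021)]{CWZ} Chernozhukov, V., K. W\"uthrich and Y. Zhu (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{J. Amer. Statist. Assoc.} 116, 1849--1864.
\bibitem[Craig(1991)]{Craig} Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proc. IEEE MILCOM}, 571--575.
\bibitem[de~Chaisemartin(2026)]{dC} de Chaisemartin, C. (2026). Using pre-trends for inference in difference-in-differences. arXiv:2607.21312.
\bibitem[Dette and Schumann(2024)]{DS} Dette, H. and M. Schumann (2024). Testing for equivalence of pre-trends in difference-in-differences estimation. \emph{J. Bus. Econom. Statist.} 42, 1289--1301.
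\bibitem[Fang and Liebl(2025)]{FL} Fang, C. and D. Liebl (2025). Making event study plots honest: A functional data approach to causal inference. arXiv:2512.06804.
\bibitem[Grenander and Szeg\H{o}(1958)]{GS} Grenander, U. and G. Szeg\H{o} (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.
\bibitem[Heinrichs and Schumann(2026)]{HS} Heinrichs, F. and M. Schumann (2026). Functional difference-in-differences. arXiv:2612.15145.
\bibitem[Ibragimov and M\"uller(2010)]{IM} Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
\bibitem[Kac(1947)]{Kac} Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.} 53, 1002--1010.
\bibitem[Kiefer and Wolfowitz(1960)]{KW} Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.
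\bibitem[Kwon and Roth(2024)]{KR} Kwon, S. and J. Roth (2024). (Empirical) Bayes approaches to parallel trends. \emph{AEA Papers and Proceedings} 114, 606--609.
\bibitem[Lata{\l}a(1999)]{Lat} Lata{\l}a, R. (1999). On the equivalence between geometric and arithmetic means for log-concave measures. In \emph{Convex Geometric Analysis}, MSRI Publ. 34, 123--127.
\bibitem[Lata{\l}a and Oleszkiewicz(2005)]{LO} Lata{\l}a, R. and K. Oleszkiewicz (2005). Small ball probability estimates in terms of width. \emph{Studia Math.} 169, 305--314.
\bibitem[Ledoux(2001)]{Led} Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\bibitem[Manski and Pepper(2018)]{MP} Manski, C. F. and J. V. Pepper (2018). How do right-to-carry laws affect crime rates? Coping with ambiguity using bounded-variation assumptions. \emph{Rev. Econ. Stat.} 100, 232--244.
\bibitem[Mikhaeil and Harshaw(2026)]{MH} Mikhaeil, J. M. and C. Harshaw (2026). Valid inference when testing violations of parallel trends for difference-in-differences. arXiv:2510.26470.
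\bibitem[Ostrovskii(2024)]{Ost} Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv preprint.
\bibitem[P\"otscher and Preinerstorfer(2018)]{PP} P\"otscher, B. M. and D. Preinerstorfer (2018). Controlling the size of autocorrelation robust tests. \emph{J. Econometrics} 207, 406--431.
\bibitem[Rambachan and Roth(2023)]{RR} Rambachan, A. and J. Roth (2023). A more credible approach to parallel trends. \emph{Rev. Econ. Stud.} 90, 2555--2591.
\bibitem[Spruk(2026)]{Spruk} Spruk, R. (2026). Honest inference for synthetic controls with imperfect fit: Time-split validity and the choice of anchor. arXiv:2610.32383.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Derivations}

\subsection{Gaussian Inequalities and Reduction to Finite Dimension}\label{app:red}

Let $Z$ be a centered Gaussian vector in $\R^d$ and let $\|\cdot\|$ be the maximum norm. Let $\mu$ be the median of $\|Z\|$, and let $\sigma_Z^2$ be the largest coordinate variance. We use three published facts.
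\begin{description}
\item[(G1)] For $x\ge0$, both $P(\|Z\|>\mu+\sigma_Zx)$ and $P(\|Z\|<\mu-\sigma_Zx)$ are at most $\Phi(-x)$. Also $\E e^{x(\|Z\|-\E\|Z\|)}\le e^{x^2\sigma_Z^2/2}$. See \citet{Led}.
\item[(G2)] If $Z'$ is centered Gaussian and $\Cov Z\preceq\Cov Z'$, then $\|Z\|$ is stochastically smaller than $\|Z'\|$ \citep{Anderson}.
\item[(G3)] If $Z$ is nonsingular and $0<x\le1$, then $P(\|Z\|\le x\mu)\le\frac12(2x)^{\mu^2/(4\sigma_Z^2)}$ \citep{LO}.
\end{description}

A continuous seminorm on a separable Banach space equals $\sup_i|l_i|$ for a sequence of continuous linear functionals. A quadratic one equals $(\sum_il_i^2)^{1/2}$ for such a sequence. Replace $X_j$ by $(l_1(X_j),\dots,l_d(X_j))$ plus a small multiple of independent standard normal noise. This preserves Assumption S. The events in Theorems \ref{thm:exact}--\ref{thm:hilbert} are strict inequalities. By Fatou's lemma, upper bounds on their probabilities persist as the noise vanishes and then $d\to\infty$.

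We may therefore assume that the $X_j$ lie in $\R^d$ and have a nonsingular joint covariance $\Sigma$. The norm is the maximum norm, or the Euclidean norm in Theorem \ref{thm:hilbert}.

\subsection{A Change of Measure}

Let $\Lambda_j$ be nonnegative diagonal matrices. Put $Y_j=\Lambda_j^{1/2}X_j+G_j$, where the $G_j$ are independent standard normal vectors, and
\[
B=\sum_{j=1}^mX_j^\top\Lambda_jX_j,\qquad D=\det\Cov(Y_1,\dots,Y_m),\qquad V=\Cov(X_0\mid Y_1,\dots,Y_m).
\]
The conditional density of $(Y_1,\dots,Y_m)$ at zero, given the $X_j$, is $(2\pi)^{-md/2}e^{-B/2}$. Bayes' formula gives, for $f\ge0$,
\begin{equation}\label{eq:tilt}
\E\big[e^{-B/2}f(X_0)\big]=D^{-1/2}\,\E f(Z),\qquad Z\sim\mathcal N(0,V).
\end{equation}
The same holds with $(X_{1-k},\dots,X_0)$ in place of $X_0$.

Suppose that all $\Lambda_j$ equal $\Lambda$. Let $D_i$ be the covariance determinant of $i$ consecutive $Y_j$, with $D_0=1$. The ratio $D_{i+1}/D_i$ is the determinant of the covariance of one $Y_j$ given the $i$ that precede it in time. It is nonincreasing in $i$, a classical fact of prediction theory \citep{GS}. Hence $D_{m+k}/D_m\le D_m^{k/m}$, that is,
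\begin{equation}\label{eq:szego}
D\ge\det\big(I+\Lambda^{1/2}V\Lambda^{1/2}\big)^{m/k}.
\end{equation}
Here $V$ refers to $(X_{1-k},\dots,X_0)$ and $\Lambda$ acts on each block.

\subsection{An Exact Formula for Real Sequences}\label{app:craig}

Let $d=1$, $u>0$ and $w_j>0$. Take $\Lambda_j=sw_j$, and write $D(s)$ and $v(s)$ for $D$ and $V$. By Sylvester's law of inertia, $X_0^2/u-\sum_jw_jX_j^2$ has the law of $(g_0^2-\sum_{j}\mu_jg_j^2)/s_0$ for some positive $s_0,\mu_1,\dots,\mu_m$. Compute $\det(I-s\Sigma\operatorname{diag}(1/u,-w_1,\dots,-w_m))$ once by the matrix determinant lemma and once from these eigenvalues. With $t=s/s_0$, this gives
\begin{equation}\label{eq:F}
D(s)\Big(1-\frac{s\,v(s)}u\Big)=(1-t)\,U(t),\qquad U(t):=\prod_{j=1}^m(1+\mu_jt).
\end{equation}
The formula $P(g^2>x)=\frac2\pi\int_0^{\pi/2}e^{-x/(2\sin^2\phi)}d\phi$ of \citet{Craig} then yields
\begin{equation}\label{eq:craig}
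P\Big(X_0^2>u\sum_jw_jX_j^2\Big)=\frac2\pi\int_0^{\pi/2}U(\sin^{-2}\phi)^{-1/2}d\phi=\frac1\pi\int_1^\infty\frac{U(t)^{-1/2}}{t\sqrt{t-1}}\,dt .
\end{equation}
In particular, for $0<\phi<\pi/2$,
\begin{equation}\label{eq:tlow}
P(|t_m|>c)\ge\Big(1-\frac{2\phi}\pi\Big)\Big(1+\frac{c^2}{m\sin^2\phi}\Big)^{-m/2}.
\end{equation}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:exact}: White Noise Is Least Favorable}

\begin{proof}
\textbf{First}, we reduce all laws to one parameter. Let $w_j=\lambda^{j-1}-\lambda^j$ and $W_j=\sum_{i>j}w_i=\lambda^j-\lambda^m$, and use the notation of Appendix \ref{app:craig}. We have
\begin{equation}\label{eq:var}
\frac1{v(s)}=\min\Big\{x^\top\Sigma^{-1}x+s\sum_{j=1}^mw_jx_j^2:\ x\in\R^{m+1},\ x_0=1\Big\}.
\end{equation}
So $1/v$ is positive, nondecreasing and concave, and it lies below its tangent at $s_0$. Multiplying all $X_j$ by a constant, we may take the intercept of this tangent to be one. Thus $1/v(s)\le1+bs$ for some $b\ge0$, with equality at $s_0$. By \eqref{eq:F}, $s_0v(s_0)=u$. Hence $b<1/u$ and $s_0=u/(1-bu)$.

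Factor $D(s)=\prod_j(1+sw_jv_j)$, where $v_j=\Var(X_j\mid Y_{j+1},\dots,Y_m)$. Since $w_{j+i}=\lambda^jw_i$, shift invariance gives $v_j\ge v(\lambda^js)$. Therefore $1/v_j\le1+b\lambda^js$. In the analogue of \eqref{eq:var} for $v_j$, we may also take for $x$ the vector of correlations with $X_j$. This gives $1/v_j\le1/v(0)+sW_j\le1+sW_j$. Consequently,
\[
D(s)\ge D_b(s):=\prod_{j=1}^m\Big(1+\frac{sw_j}{1+s\min\{b\lambda^j,W_j\}}\Big).
\]
For $t=s/s_0>1$ we also have $sv(s)/u-1\ge(t-1)/(1+bs)$. By \eqref{eq:F}, $U(t)\ge U_b(t):=D_b(s)/(1+bs)$, where $s=tu/(1-bu)$. By \eqref{eq:craig},
\begin{equation}\label{eq:Psi}
P\big(X_0^2>uS_{\lambda,m}^2\big)\le\sup_{0\le b<1/u}\Psi(b),\qquad\Psi(b):=\frac1\pi\int_1^\infty\frac{U_b(t)^{-1/2}}{t\sqrt{t-1}}\,dt .
\end{equation}
The value $\Psi(0)$ is the probability under white noise.

\textbf{Second}, take $u=c_{\lambda,m}^2$, so that $\Psi(0)=\alpha$. Suppose that (a) fails. Then there is a sequence of triples $(\lambda,m,b)$ with $\lambda\to1$, $\lambda^m\to0$, $b>0$ and $\Psi(b)>\alpha$. Along it, $\sum_jw_jg_j^2\to1$ in probability, so $u\to u_*:=z_\alpha^2>3$. Passing to a subsequence, $b\to b_*\in[0,1/u_*]$.

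For any $0\le J\le m$, bound the minimum in $D_b$ by $b\lambda^j$ for $j\le J$ and by $W_j$ for $j>J$. The latter factors telescope, and
\begin{equation}\label{eq:split}
D_b(s)\ge(1+sW_J)\prod_{j\le J}\Big(1+\frac{sw_j}{1+bs\lambda^j}\Big).
\end{equation}
For $x\in(0,1)$, let $J(x)$ be the first index with $\lambda^J\le x$. Eventually $J(x)\le m$, and $W_{J(x)}\to x$.

\textbf{Third}, suppose that $b_*>0$, and put $\nu=1/b_*\ge u_*$. For fixed $t$, we have $1/s\to\zeta:=(1-b_*u_*)/(tu_*)$. Take $J=J(x)$. The terms $w_j/(1/s+b\lambda^j)$ tend to zero uniformly, and they form a Riemann sum for $\int_x^1(\zeta+b_*y)^{-1}dy$. Hence
\[
\liminf U_b(t)\ge\frac{\zeta+x}{\zeta+b_*}\Big(\frac{\zeta+b_*}{\zeta+b_*x}\Big)^{\nu}\ge\Big(\frac{\zeta+b_*}{\zeta+b_*x}\Big)^{\nu-1}.
\]
As $x\downarrow0$, the right side tends to $(1+tu_*/(\nu-u_*))^{\nu-1}$, read as infinity if $\nu=u_*$. Also $U_b\ge1$ eventually, by \eqref{eq:split} with $J=0$. The reverse Fatou lemma and Craig's formula give
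\[
\limsup\Psi(b)\le T_\nu:=P\big((\nu-u_*)g^2>u_*\chi^2_{\nu-1}\big)=P\big(\operatorname{Beta}(\tfrac12,\tfrac{\nu-1}2)>u_*/\nu\big),
\]
where $\chi^2_{\nu-1}$ is independent of $g$.

\textbf{Fourth}, we show that $T_\nu<\alpha$, which rules out $b_*>0$. For integer $\nu$, this comparison underlies the threshold of \citet{BS}; we need real $\nu$. It is trivial for $\nu=u_*$, so let $\nu>u_*$. Put $a=(\nu-1)/2>1$ and $x_0=u_*/\nu$. Integrate
\[
\big(x^{1/2}(1-x)^a\big)'=\tfrac\nu2\,x^{-1/2}(1-x)^a-a\,x^{-1/2}(1-x)^{a-1}
\]
over $[x_0,1]$ to express $T_\nu$ through the density that defines $T_{\nu+2}$. After the substitution $x=x_0(1-q)$, and with $\mathrm B$ the beta function, this gives
\[
\frac{a\,\mathrm B(\frac12,a)\,(T_{\nu+2}-T_\nu)}{x_0^{1/2}(1-x_0)^a}
=\frac\nu2\int_0^{2/(\nu+2)}(1-q)^{-1/2}\Big(1+\frac{u_*q}{\nu-u_*}\Big)^adq-1 .
\]
Since $u_*>3$, the integrand is at least $(1+q/2)\big(1+(\frac32+\frac3{\nu-3})q\big)$. The first term on the right is therefore at least
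\[
\frac\nu{\nu+2}\Big[1+\frac1{\nu+2}\Big(2+\frac3{\nu-3}+\frac1{\nu+2}\Big)\Big]>\frac\nu{\nu+2}\Big[1+\frac{2+4/\nu}{\nu+2}\Big]=1 .
\]
Thus $T_\nu<T_{\nu+2}<T_{\nu+4}<\cdots$, and this sequence converges to $P(g^2>u_*)=\alpha$.

\textbf{Fifth}, suppose that $b_*=0$. The substitution $y=s/(1+bs)$ gives
\begin{equation}\label{eq:yform}
\Psi(b)=\frac1\pi\int_u^{1/b}\frac{D_b^{-1/2}}{1-by}\,\frac{dy}{y\sqrt{y/u-1}} .
\end{equation}
Put $\Pi(y)=\prod_j(1+yw_j)$. Let $M$ be the measure on $(u,\infty)$ with density $\Pi(y)^{-1/2}/(\pi y\sqrt{y/u-1})$. Its mass is $\Psi(0)=\alpha$. For $J=J(1/2)$ and $\epsilon=1-\lambda\le1/24$, concavity of the logarithm gives
\begin{equation}\label{eq:dom}
\Pi(y)\ge\prod_{j\le J}(1+yw_j)\ge(1+\epsilon y)^{1/(2\epsilon)}\ge(1+y/24)^{12}.
\end{equation}
By \eqref{eq:split}, eventually $D_b\ge y(1+y/24)^{12}/(4(1-by))$. So the range $y>1/(2b)$ contributes $O(b^7)$ to \eqref{eq:yform}.

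For the remaining range, put $f(y)=\sum_j(1-\lambda^j)\,yw_j/(1+yw_j)$, and note that $0\le f(y)\le y$. Then
\[
D_b\ge\prod_j\Big(1+\frac{yw_j}{1-by(1-\lambda^j)}\Big)\ge\Pi(y)\big(1+byf(y)\big).
\]
Use $(1-x)^{-1}\le1+x+2x^2$ on $[0,\frac12]$ and $(1+x)^{-1/2}\le1-x/2+3x^2/8$ on $[0,\infty)$. For $3<y\le1/(2b)$ they give
\[
(1-by)^{-1}\big(1+byf(y)\big)^{-1/2}\le1+by\big(1-f(y)/2\big)+b^2y^4 .
\]
Along our sequence, $f(y)\to y/2$ and $\Pi(y)\to e^y$. By \eqref{eq:dom}, $\int y^4dM$ stays bounded, and dominated convergence applies in the variable $y/u$. Hence
\[
\limsup\frac{\Psi(b)-\alpha}b\le\frac{\sqrt{u_*}}\pi\int_{u_*}^\infty\Big(1-\frac y4\Big)\frac{e^{-y/2}}{\sqrt{y-u_*}}\,dy=\sqrt{\frac{2u_*}\pi}\,e^{-u_*/2}\,\frac{3-u_*}4<0 .
\]
This contradicts $\Psi(b)>\alpha$ and proves (a).

\textbf{Sixth}, let $\lambda=1-K/m$ and $\tilde c=c_{\lambda,m}\sqrt{W_0}$. Then $\tilde c\to z_\alpha$, and $\E[c_{\lambda,m}S_{\lambda,m}]\le\tilde c\sqrt{\Var X_0}$ by Jensen's inequality. The variable $N=\sum_jw_jg_j^2/W_0$ has mean one and variance $O(1/m)$. The function $x\mapsto2\Phi(-\tilde c\sqrt x)$ differs from its tangent at $x=1$ by at most a constant times $(x-1)^2$ on $[0,\infty)$. So $\alpha=\E[2\Phi(-\tilde c\sqrt N)]=2\Phi(-\tilde c)+O(1/m)$, which proves (b).

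\textbf{Finally}, take $X_j=g_j+\tau g$ with $\tau>0$, and let $z=z_\alpha\in(0,\sqrt3)$. The white-noise critical values converge to $z$. The statistic converges in probability to $|g_0\cos\phi+\sin\phi|$, where $\phi=\arctan(\tau g)$. Given $g$, this limit exceeds $z$ with probability
\[
\Phi\Big(\frac{\sin\phi-z}{\cos\phi}\Big)+\Phi\Big(\frac{-\sin\phi-z}{\cos\phi}\Big)=\alpha+\frac{z(3-z^2)\Phi'(z)}6\,\phi^4+O(\phi^6).
\]
The limiting rejection probability is therefore $\alpha+\frac12z(3-z^2)\Phi'(z)\tau^4+O(\tau^6)$. It exceeds $\alpha$ for small $\tau$, which proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:student}: Student Tails in Every Norm}

\begin{proof}
The lower bound is the case of real white noise. For the upper bound, fix $\vartheta\in(0,1)$ and $A>1$ with $\varrho:=\vartheta A^2/(A-1)^2<1$. Assume $c>2\sqrt2A$. Put $y=\vartheta c^2/m$ and $L=\frac m2\log(1+y)$, and let $F=\{\|X_0\|>cS_m\}$.

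\textbf{First}, we place the weights on the coordinates that are hardest to predict, in the spirit of \citet{KW}. For a probability vector $\nu$ on $\{1,\dots,d\}$ and $s>0$, take $\Lambda=s\operatorname{diag}(\nu)$. Then
\[
sV_{ii}=\min_a\Big\{s\Var\Big(X_{0i}-\sum_{j\ge1,\,l}a_{jl}\sqrt{\nu_l}\,X_{jl}\Big)+\sum_{j,l}a_{jl}^2\Big\}.
\]
This is continuous in $(s,\nu)$. As $\Sigma$ is nonsingular, it increases strictly from $0$ to $\infty$ in $s$. So $s\max_iV_{ii}=y$ has a unique solution $s(\nu)$, which is continuous in $\nu$.

Map $\nu$ to the set of probability vectors supported on the maximizers of $V_{ii}$ at $(s(\nu),\nu)$. This map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. At that point, $Z\sim\mathcal N(0,V)$ has $\sigma_Z^2=y/s$, and $\operatorname{tr}(\Lambda^{1/2}V\Lambda^{1/2})=y$. By \eqref{eq:szego}, $D\ge(1+y)^m=e^{2L}$.

\textbf{Second}, on $F$ we have $B\le smS_m^2\le\vartheta\|X_0\|^2/\sigma_Z^2$. By \eqref{eq:tilt}, for every interval $I$,
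\begin{equation}\label{eq:FI}
P(F,\ \|X_0\|\in I)\le e^{-L}\,\E\Big[e^{\vartheta\|Z\|^2/(2\sigma_Z^2)}\mathbf 1\{\|Z\|\in I\}\Big].
\end{equation}
Let $\mu$ be the median of $\|Z\|$ and $M=\mu/\sigma_Z$. By (G1), $\|Z\|/\sigma_Z$ is stochastically smaller than $M+\max(g,0)$. If the latter exceeds $AM$, then $g>0$ and $M+g<gA/(A-1)$. Therefore
\[
P(F,\ \|X_0\|>A\mu)\le e^{-L}\,\E\big[e^{\varrho g^2/2}\mathbf 1\{g>0\}\big]=\frac{e^{-L}}{2\sqrt{1-\varrho}} .
\]

\textbf{Third}, we bound $p:=P(F,\ \|X_0\|\le A\mu)$ in two ways. By \eqref{eq:FI},
\[
p\le\exp\big(-L+\vartheta A^2M^2/2\big).
\]
On the same event $S_m<A\mu/c$, so at least half of the $\|X_j\|$ are at most $\sqrt2A\mu/c$. All $X_j$ have the law of $X_0$, and $V\preceq\Cov X_0$. Markov's inequality, (G2) and (G3) give
\[
p\le2P\big(\|Z\|\le\sqrt2A\mu/c\big)\le\big(2\sqrt2A/c\big)^{M^2/4}.
\]
Put $\gamma=2\vartheta A^2/\log(c/(2\sqrt2A))$. In the geometric mean of the two bounds with weights $1/(1+\gamma)$ and $\gamma/(1+\gamma)$, the unknown $M$ cancels. Hence
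\begin{equation}\label{eq:master}
p_m(c)\le\frac{e^{-L}}{2\sqrt{1-\varrho}}+e^{-L/(1+\gamma)}.
\end{equation}

\textbf{Fourth}, put $z=c^2/36$ and $x=z/m$. If $z\le4/3$, the claimed bound is at least $2e^{-2/3}>1$. Otherwise take $\vartheta=1/12$ and $A=3/2$. Then $\varrho=3/4$, $y=3x$ and $\gamma=3/(4\log(2z))$. We have
\[
(1+z)^\gamma\le(2z)^\gamma=e^{3/4}<\frac{15}7<\frac{1+3z}{1+z}.
\]
So $(1+x)^{1+\gamma}\le1+3x$ holds at $x=0$ and at $x=z$, and by convexity in between. Each term in \eqref{eq:master} is thus at most $(1+x)^{-m/2}$, as claimed.

\textbf{Finally}, put $\mathcal L=\frac m2\log(1+c^2/m)$, which is at least $\frac12\log(1+c^2)$. For any $\vartheta<1$ we can choose $A$ with $\varrho<1$. Since $L\ge\vartheta\mathcal L$, inequalities \eqref{eq:tlow} and \eqref{eq:master} give
\[
\Big(1-\frac{2\phi}{\pi}\Big)e^{-\mathcal L/\sin^2\phi}\le P(|t_m|>c)\le p_m(c)\le\Big(1+\frac1{2\sqrt{1-\varrho}}\Big)e^{-\vartheta\mathcal L/(1+\gamma)}.
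\]
Let $c\to\infty$, so that $\gamma\to0$, and then let $\vartheta\to1$ and $\phi\to\pi/2$. Uniformly in $m$,
\begin{equation}\label{eq:exponent}
-\log p_m(c)\sim\mathcal L\sim-\log P(|t_m|>c).
\end{equation}
This proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}: Adaptation to the Unknown Law}

\begin{proof}
For $x\in\R^m$, let $\|x\|_*=\sup_{a\in\mathcal A_m}a^\top x$. By Parseval's identity, $\|x\|_*$ is at most the Euclidean norm $|x|$. With $\xi^{(i)}=(X_{1i},\dots,X_{mi})$, we have $R_m=\max_i\|\xi^{(i)}\|_*$.

We use two classical facts \citep{GS}. Every nonnegative definite Toeplitz matrix $\Gamma$ has a spectral measure $F$ with $a^\top\Gamma a=\int|\sum_ja_jz^j|^2dF(z)$. Every strictly positive even trigonometric polynomial equals $|Q|^2$ on the unit circle, for a real polynomial $Q$ of the same degree with $Q(0)>0$ and no zeros in the closed unit disc (Fej\'er--Riesz).

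In the first two steps, $\xi\sim\mathcal N(0,\Gamma)$ with $\Gamma$ an $m\times m$ Toeplitz matrix, $s>0$, $T=I+s\Gamma$ and $D=\det T$.

\textbf{First}, we construct a real polynomial $Q(z)=\sum_{j=0}^{m-1}q_jz^j$ with
\begin{equation}\label{eq:filter}
\max_{|z|=1}|Q(z)|\le1,\qquad q^\top\Gamma q\le1/s,\qquad q_0\ge D^{-1/(2m)}.
\end{equation}
The construction uses the Christoffel function, from which \citet{Ost} also builds filters. Let $\varphi_0,\dots,\varphi_{m-1}$ be the orthonormal polynomials for the Gram matrix $T$, with leading coefficients $\kappa_l$. Their coefficient matrix $C$ is triangular and satisfies $C^\top C=T^{-1}\preceq I$. Hence $\prod_l\kappa_l^2=1/D$, and $0<\sum_l|\varphi_l(z)|^2\le m$ on the circle.

Let $Q$ be the Fej\'er--Riesz factor of $m^{-1}\sum_l|\varphi_l|^2$. Then $|Q|\le1$. Integrating $|Q|^2$ against a spectral measure of $T$ gives $q^\top Tq=1$, which implies the second property. For the third, take averages over the circle. Concavity of the logarithm and Jensen's formula give
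\[
\log q_0^2=\int\log|Q|^2\ge\frac1m\sum_l\int\log|\varphi_l|^2\ge\frac1m\sum_l\log\kappa_l^2=-\frac{\log D}m .
\]

\textbf{Second}, we show that
\begin{equation}\label{eq:smallball}
P\big(\|\xi\|_*\le\sqrt{m/s}\big)\le2\,(48e^2)^mD^{-1/2}.
\end{equation}
Divide $[0,\pi]$ into $4m$ equal intervals. Let $\mathcal V$ consist of the $8m$ vectors $(\cos j\omega)_{j\le m}$ and $(\sin j\omega)_{j\le m}$, where $\omega$ runs over their midpoints. By Bernstein's inequality for the derivative of a polynomial,
\[
\max_{|z|=1}\Big|\sum_ja_jz^j\Big|\le\frac{\sqrt2}{1-\pi/8}\max_{v\in\mathcal V}|a^\top v|\le3\max_{v\in\mathcal V}|a^\top v|,\qquad a\in\R^m .
\]
By duality, the unit ball of $\|\cdot\|_*$ lies in $3\operatorname{conv}(\pm\mathcal V)$. We bound its volume in a standard way \citep[cf.][]{CP}. By Carath\'eodory's theorem applied to the faces, $\operatorname{conv}(\pm\mathcal V)$ is covered by the symmetric hulls of the $m$-element subsets of $\mathcal V$. By Hadamard's inequality, each has volume at most $2^mm^{m/2}/m!$. So the unit ball has volume at most
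\[
3^m\binom{8m}m\frac{2^mm^{m/2}}{m!}\le\Big(\frac{48e^2}{\sqrt m}\Big)^m.
\]
Let $G$ be an independent standard normal vector. Then $P(|G|\le\sqrt{2m})\ge1/2$, so the left side of \eqref{eq:smallball} is at most $2P(\|\sqrt s\,\xi+G\|_*\le(1+\sqrt2)\sqrt m)$. The density of $\sqrt s\,\xi+G$ is at most $(2\pi)^{-m/2}D^{-1/2}$. Since $1+\sqrt2<\sqrt{2\pi}$, this proves \eqref{eq:smallball}.

\textbf{Third}, put $K=48e^3$. For each coordinate $i$, choose $s_i$ with $\det(I+s_i\Cov\xi^{(i)})=K^{2m}$, and let $q^{(i)}$ be the corresponding filter. Let $s_*=\min_is_i$. Define Gaussian vectors $Z$ and $Z'$ by
\[
Z_i=\sum_{j=0}^{m-1}q_j^{(i)}X_{ji},\qquad Z_i'=\sum_{j=0}^{m-1}q_j^{(i)}X_{j+1,i}.
\]
They have the same law by Assumption S. By \eqref{eq:filter}, $\sigma_Z^2\le1/s_*$ and $\|Z'\|\le R_m$. Each filter has $q_0\ge1/K$ and $|Q-q_0|\le2$ on the circle, so
\[
\|X_0\|\le K\big(\|Z\|+2R_m\big).
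\]
Apply (G1) to the upper tail of $\|Z\|$ and the lower tail of $\|Z'\|$. Outside an event of probability $2\Phi(-\sqrt{2m})\le e^{-m}$,
\[
\|Z\|\le\|Z'\|+2\sqrt{2m/s_*}.
\]
Apply \eqref{eq:smallball} to a coordinate attaining $s_*$. Outside an event of probability at most $2e^{-m}$, $R_m\ge\sqrt{m/s_*}$. Outside both events, $\|X_0\|\le K(3+2\sqrt2)R_m$. So $C_0=6K$ suffices.

\textbf{Finally}, we bound $\E R_m$. By monotone convergence it is enough to treat finitely many functionals, and no added noise is needed. For $a\in\mathcal A_m$ and any linear functional $l$, the spectral representation gives $\Var(\sum_ja_jl(X_j))\le\Var l(X_0)$. Thus $\Cov(\sum_ja_jX_j)\preceq\Cov X_0$, and (G2) gives $\E\|\sum_ja_jX_j\|\le\E\|X_0\|$.

The set $\mathcal A_m$ is the unit ball of a norm on $\R^m$. It therefore has a $\frac12$-net of at most $5^m$ points in that norm, and $R_m$ is at most twice the maximum over the net. The exponential bound in (G1) gives
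\[
\E R_m\le2\big(\E\|X_0\|+\sigma\sqrt{2m\log5}\big)\le2\,\E\|X_0\|+4\sigma\sqrt m .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:hilbert}: Quadratic Seminorms}

\begin{proof}
\textbf{First}, put $r=m/k$, $u=c^2/r$ and $f(y)=(1+y)^r(1-y/u)$. On $[0,y^*]$, where $y^*=(c^2-1)/(r+1)<u$, the function $f$ increases from $1$ to $\psi_r(c)^{-2}$. Take $\Lambda=sI$. The largest eigenvalue of $sV$ is continuous in $s$ and ranges from $0$ to $\infty$. Choose $s$ so that it equals $y^*$, and let $y_i$ be the eigenvalues of $sV$. By Markov's inequality, \eqref{eq:tilt} and \eqref{eq:szego}, the probability in question is at most
\[
\E\exp\Big(\frac s{2u}\sum_{j\le0}\|X_j\|^2-\frac B2\Big)=D^{-1/2}\prod_i\Big(1-\frac{y_i}u\Big)^{-1/2}\le\prod_if(y_i)^{-1/2}\le\psi_r(c).
\]

\textbf{Second}, let $k=d=1$ and use Appendix \ref{app:craig} with $w_j=1$. At the value of $s$ just chosen, put $t^*=s/s_0$. By \eqref{eq:F} and \eqref{eq:szego}, $(1-t^*)U(t^*)\ge\psi_m(c)^{-2}>1$, so $t^*<1$. Define $\mu$ by $U(t^*)=1+\mu t^*$. Then $\mu>1$, and
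\[
\frac{(1+\mu)^2}{4\mu}=\max_t\,(1-t)(1+\mu t)\ge\psi_m(c)^{-2}.
\]
Since $U$ is convex with $U(0)=1$, we have $U(t)\ge1+\mu t$ for $t\ge t^*$. By \eqref{eq:craig}, the probability is at most
\[
P(g_0^2>\mu g_1^2)=\frac1\pi\arcsin\frac{2\sqrt\mu}{1+\mu}\le\frac1\pi\arcsin\psi_m(c).
\]
For $m=1$ we have $\psi_1(c)=2c/(1+c^2)$, and the right side equals $P(|t_1|>c)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rm}: Relative Magnitudes}

\begin{proof}
\textbf{First}, let $X_j=g_1\cos j\omega+g_2\sin j\omega$ with $0<\omega<\pi/m$. Then $|X_j|$ is a random multiple of $|\cos(\phi+j\omega)|$, with $\phi$ uniform on $[0,\pi)$. If $0<\phi<(\pi-m\omega)/2$, then $|X_0|$ is the strict maximum. The probability of this event tends to $1/2$ as $\omega\to0$, which proves (a).

\textbf{Second}, we may assume that $\|X_0\|$ is not almost surely zero. Put $N_i=\max_{1\le j\le i}\|X_j\|$ for $i\le m$, and $N_{m+1}=\max_{0\le j\le m}\|X_j\|$. \citet{Lat} proves that $\E N\le C'\exp(\E\log N)$ for every seminorm $N$ of a log-concave vector, with $C'$ universal. In particular, $e_i=\E\log N_i$ is finite. As in the recurrence argument of \citet{Kac}, shift invariance gives
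\[
e_{i+1}-e_i=\int_0^\infty P\big(\|X_0\|>x\ge N_i\big)\frac{dx}x,
\]
which is nonincreasing in $i$.

\textbf{Finally}, take $i=\lceil(m+1)/2\rceil$. Two blocks of length $i$ cover $\{0,\dots,m\}$, so $e_{m+1}\le\log(2\E N_i)\le e_i+\log(2C')$. At least $m/2$ increments lie between $e_i$ and $e_{m+1}$, and the last is the smallest. Hence $\E\log(N_{m+1}/N_m)\le2\log(2C')/m$. Markov's inequality proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}: Lower Bound on the Width}

\begin{proof}
\textbf{First}, we use the usual conjugate prior. Draw $1/\sigma^2$ from the $\chi^2_\epsilon$ law. Put $\nu=m+\epsilon$ and $N=1+\sum_{j=1}^mX_j(H)^2$. Given the placebo curves, $N/\sigma^2$ has the $\chi^2_\nu$ law, and $X_0(H)/\sqrt{N/\nu}$ has the law of $t_\nu$.

\textbf{Second}, put $\widetilde W=W/\sqrt{N/\nu}$ and $f(x)=P(|t_\nu|\le x)$. The Student density is symmetric and unimodal. So the conditional coverage at $h=H$ is at most $f(\widetilde W)$, and $f$ is concave. Honesty and Jensen's inequality give $1-\alpha\le f(\E\widetilde W)$, that is, $\E\widetilde W\ge t_{\nu,\alpha}$.

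\textbf{Finally},
\[
\sup_\sigma\frac{\E_\sigma W}\sigma\ge\E\frac W\sigma=\E\widetilde W\cdot\E\sqrt{\chi^2_\nu/\nu}\ge t_{\nu,\alpha}\,\E\sqrt{\chi^2_\nu/\nu}.
\]
Let $\epsilon\to0$. The last inequality of the theorem follows from $(m^{-1}\sum_jg_j^2)^{1/2}\ge m^{-1}\sum_j|g_j|$.
\end{proof}

\section{Proofs of Corollaries}

\subsection{Proof of Corollary \ref{cor:att}: Simultaneous Coverage of the Effect}

\begin{proof}
By \eqref{eq:id}, the first event is $\{\|X_0\|_\infty\le\rho(\beta)\}$. The second event contains the intersection of the first with $\{\beta\in\mathcal C\}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:opt}: Optimality}

\begin{proof}
\textbf{First}, $\E S_m\le(\E\|X_0\|^2)^{1/2}$, so the band $\pm cS_m$ has worst-case relative width at most $c$. By \eqref{eq:tlow} with $\phi=\pi/4$,
\begin{equation}\label{eq:tq}
t_{m,\alpha}^2\ge\frac m2(a-1),\qquad a:=(2\alpha)^{-2/m}.
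\end{equation}
Put $b=4^{2/m}\le16$. Since $\alpha\le1/8$, we have $a\ge b$. Hence
\[
\frac{\bar c_{m,\alpha}^2}{t_{m,\alpha}^2}\le72\,\frac{ab-1}{a-1}\le72(b+1)<35^2 .
\]
As $35\sqrt{\pi/2}<44$, Theorem \ref{thm:lower} gives the first claim of (a).

\textbf{Second}, $p_m$ is nonincreasing and lower semicontinuous, so $c^*_{m,\alpha}$ exists. Let $\ell=\log(1/\alpha)\to\infty$ with $\ell\le Cm$. For $\epsilon\in(0,1)$, put $c_\pm^2=m(e^{2(1\pm\epsilon)\ell/m}-1)$. Both tend to infinity. By \eqref{eq:exponent}, eventually $c_-\le t_{m,\alpha}\le c^*_{m,\alpha}\le c_+$. Also $c_+^2/c_-^2\le e^{4\epsilon C}(1+\epsilon)/(1-\epsilon)$. Letting $\epsilon\to0$ shows that $c^*_{m,\alpha}/t_{m,\alpha}\to1$. Since $m\to\infty$, we have $\E\sqrt{\chi^2_m/m}\to1$, and Theorem \ref{thm:lower} completes (a).

\textbf{Third}, Theorem \ref{thm:adapt} applied to $X_0,\dots,X_k$ shows that $\pm C_0R_k$ is honest. We have $q_\alpha(P)\ge\sigma z_\alpha$, and $z_\alpha/\sqrt k$ is bounded below for $\alpha\le1/8$. The quantile $q_\alpha(P)$ is also at least the median of $\|X_0\|_\infty$, so (G1) gives $\E\|X_0\|_\infty\le q_\alpha(P)+\sigma$. Thus $\E R_k$ is at most a universal multiple of $q_\alpha(P)$.

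\textbf{Finally}, $q_\alpha(P_\sigma)=\sigma z_\alpha\le\sigma\sqrt{2\ell}$. If $w(P)\le Cq_\alpha(P)$ for every $P$, Theorem \ref{thm:lower} gives $t_{m,\alpha}^2\le\pi C^2\ell$. By \eqref{eq:tq} and $e^x-1\ge x^2/2$,
\[
t_{m,\alpha}^2\ge\frac{\log^2(1/(2\alpha))}m\ge\frac{4\ell^2}{9m}.
\]
Hence $m\ge4\ell/(9\pi C^2)\ge\ell/(8C^2)$, which proves (b).
\end{proof}

\end{document}
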